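\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.3in, bottom=1.3in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\gb}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Tails of polynomial chaoses]{Tails of polynomial chaoses in two-sided exponential and Weibull-type random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove an invariance principle at the large deviation scale for multilinear polynomials of bounded degree in independent two-sided exponential random variables. To leading order, the high quantiles are those of the same polynomial in optimally shifted Gaussian variables, where the shift carries an explicit cost. The estimate is uniform in the number of variables, the coefficients and the level. It extends to symmetric laws with tails $\exp(-ax^\alpha+O(\log x))$, $0<\alpha<2$, provided for $\alpha\geq 1$ that the variance is nondecreasing under exponential tilting. For quadratic forms with zero diagonal, it gives an explicit formula for the leading term.
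\end{abstract}

\maketitle

\section{Introduction}

A concentration inequality usually identifies the exponent of a tail probability only up to a constant factor. Finding the constant requires knowing the cheapest way in which the rare event can occur. For sums of i.i.d.\ variables with stretched exponential tails, the answer goes back to Nagaev \cite{Nag}: one summand may be large, while the others act together as a Gaussian.

Weighted sums of exponentials were studied by Janson \cite{Jan} and, in the two-sided case, by Li and Tkocz \cite{LT}. If $S=\sum a_iX_i$, with $a_i>0$ and independent $X_i$ of density $\frac12e^{-|x|}$, then by \cite{LT}, for $t>1$,
\begin{equation}\label{eq:LT}
\frac{e^{-\beta t}}{57\sqrt{\beta t}}\leq \p{S>t\sqrt{\Var S}}\leq \exp\left(-\frac{\beta^2}{2}h\left(\frac{2t}{\beta}\right)\right),
\end{equation}
where $\beta=\sqrt{\Var S}/\max a_i$ and $h(u)=\sqrt{1+u^2}-1-\log\frac{1+\sqrt{1+u^2}}{2}$. The two exponents agree to leading order when $t/\beta\to\infty$.

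For polynomials with arbitrary coefficients there is a well-developed theory of two-sided moment and tail estimates, see \cite{AL, GK, KL, L99, L06} and the recent paper \cite{Mel}. It determines quantiles up to constant factors depending on the degree. Here we look for the leading term itself. We show that Nagaev's picture persists for every multilinear polynomial and at every high level, once the single large summand is replaced by a deterministic shift of all the coordinates.

Let $X=(X_1,\dots,X_n)$ have i.i.d.\ symmetric coordinates with variance $1$ and law $\mu$, and put $\Lambda(\theta)=\log\E e^{\theta X_1}$. We assume that for some $a>0$ and $0<\alpha<2$,
\begin{equation}\label{eq:T}
\log\p{X_1>x}=-ax^\alpha+O(\log(2+x)),\qquad x\geq 0.
\end{equation}
If $\alpha\geq1$, we assume in addition that
\begin{equation}\label{eq:V}
\Lambda''\ \text{ is nondecreasing on } [0,\theta_*),
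\end{equation}
where $\theta_*=a$ for $\alpha=1$ and $\theta_*=\infty$ for $\alpha>1$. After normalisation, this covers the two-sided exponential law and all densities proportional to $e^{-|x|^\alpha}$, $0<\alpha<2$ (see Section \ref{sec:laws}). The cost of a shift by $x\in\R$ is
\[
J(x)=\begin{cases} a|x|^\alpha, & \alpha<1,\\[2pt] \displaystyle\sup_{|\theta|<\theta_*}\left\{\theta x-\Lambda(\theta)+\theta^2/2\right\}, & \alpha\geq1,\end{cases}
\]
and $J(m)=\sum J(m_i)$ for $m\in\R^n$. We describe the tail of a random variable $\xi$ through its quantiles
\[
q_p(\xi)=\max\{t:\ \p{\xi\geq t}\geq e^{-p}\},\qquad p>0.
\]
Throughout, $G$ is a standard Gaussian vector in $\R^n$, and a polynomial is called multilinear if it is affine in each variable.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:T} and, if $\alpha\geq1$, also \eqref{eq:V}. Let $Q$ be a multilinear polynomial on $\R^n$ of degree at most $d$ and set
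\[
M(p)=\sup_{m\in\R^n:\ J(m)<p}\ q_{p-J(m)}\big(Q(m+G)\big).
\]
There are $c,C>0$, depending only on $d$ and $\mu$, such that for every $p\geq C$,
\begin{equation}\label{eq:main}
\big|q_p\big(Q(X)\big)-M(p)\big|\leq Cp^{-c}\,\|Q(X)-\E Q(X)\|_p.
\end{equation}
\end{theorem}

Informally, $\p{Q(X)\geq t}$ behaves like $\sup_m e^{-J(m)}\p{Q(m+G)\geq t}$. The norm in \eqref{eq:main} is comparable to $q_p(|Q(X)-\E Q(X)|)$, so the latter quantile is obtained with relative error $O(p^{-c})$ (Section \ref{sec:rel}).

For $d\geq3$ the theorem is a reduction to Gaussian chaos, whose quantiles we do not evaluate. For $d=2$ it leads to an explicit answer (Theorem \ref{thm:quad}). For instance, for two-sided exponentials of variance $1$ and a quadratic form $Q$ whose matrix has zero diagonal and eigenvalues $\lambda_j$, we may replace $M(p)$ in \eqref{eq:main} by
\[
\max\Big\{Q(z)+\sum_j\lambda_ju_j:\ \sum_i h(\sqrt2|z_i|)+\frac12\sum_j\big(u_j-\log(1+u_j)\big)\leq p\Big\}.
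\]
This gives the leading term for each individual matrix. By contrast, sharp forms of the Hanson--Wright inequality, such as \cite{HW} for sub-Gaussian variables, give upper bounds in terms of matrix norms.

Theorem \ref{thm:main} has two close relatives. The invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite{MOO} compares the distribution functions of $Q(X)$ and $Q(G)$ when all influences are small. Its error is additive, so it does not see far tails. The theory of nonlinear large deviations \cite{Aug, CD, Eld} does give exact exponents, but assumes that the gradient has low complexity. We assume neither. The main point of our proof is that, for tails heavier than Gaussian, the \emph{large entries} of the gradient automatically have low complexity. Their effect can therefore be reproduced by a deterministic shift, while the small entries cannot distinguish $X$ from $G$.

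Theorem \ref{thm:main} is proved in Section \ref{sec:proof}. Besides Lindeberg's replacement method and Gaussian interpolation, we use decompositions of measures by a noisy observation, as in \cite{EM, Eld2}. The complexity bound adapts the subsampling idea of Katz and Trevisan \cite{KT} from coding theory. Section \ref{sec:quad} treats quadratic forms. Section \ref{sec:rem} contains further remarks, including a counterexample for sub-Gaussian laws.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We may assume that $\E Q(X)=0$ and $\|Q(X)\|_p=p$, and we always take $p$ large. The letters $c,C$ and the constants implicit in $\lesssim$ depend only on $d$ and $\mu$. We write $|v|_r=(\sum|v_i|^r)^{1/r}$.

We use parameters $K=p^{\kappa}$ and $L=K^{\kappa'}$, and three negative powers of $K$, called $\tau,\Delta,\delta$. They are fixed in the following order. First $\kappa'\leq 1/4$ is taken small. Then $\tau$, $\Delta$ and $\delta$ are taken in turn to be sufficiently high negative powers of $K$. Finally $\kappa$ is taken small. Exponents denoted by $c$ or $C$ in the estimates below do not depend on these choices. In particular, $LK^{-c}\leq1/L$.

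\subsection{Preliminaries}

Let $D$ denote relative entropy. We need the variational formula
\begin{equation}\label{eq:Gibbs}
\log\E_\pi e^f=\sup_\nu\{\E_\nu f-D(\nu\|\pi)\},
\end{equation}
in which the supremum is attained at $\dd\nu\propto e^f\dd\pi$, and the standard bound
\begin{equation}\label{eq:event}
\log\frac{1}{\pi(B)}\leq\frac{D(\nu\|\pi)+\log2}{\nu(B)}.
\end{equation}
By the logarithmic Sobolev inequality, the channel $x\mapsto\rho x+\sqrt{1-\rho^2}\,G$ contracts entropy relative to the standard Gaussian measure by the factor $\rho^2$.

In this subsection $R$ is a multilinear polynomial of degree at most $d$. If $k\geq2$, $B\geq1$ and the $\xi_j$ are independent and centred with $\|\xi_j\|_k\leq B$, then symmetrisation and Bonami's inequality give
\begin{equation}\label{eq:hyp}
\|R(\xi)\|_k\leq(2B\sqrt k)^d\|R(G)\|_2=(2B\sqrt k)^d\|R(X)\|_2.
\end{equation}

Put
\[
N(v)=\sum_i\min\{v_i^2,|v_i|^\alpha\},\qquad R^*(x)=\sup\{|R(x+v)|:\ N(v)\leq p\}.
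\]
Note that $N(u+v)\lesssim N(u)+N(v)$. Call a random vector \emph{admissible} if it has the form $m+Y$, where $m$ is deterministic, $N(m)\lesssim p$, and the $Y_i$ are independent and symmetric with $\p{|Y_i|>u}\lesssim e^{-cu^\alpha}$.

\begin{lemma}\label{lm:max}
If $x$ is admissible, then $\|R^*(x)\|_p\lesssim\|R(X)\|_p$.
\end{lemma}
\begin{proof}
For a number $v\geq0$, let $r=0$ if $v\leq\E[X_1|X_1>0]$ and $r=v$ otherwise. With $t=v/\E[X_1|X_1>r]\leq1$, the law $(1-t)\mu+t\mu(\cdot\,|\,(r,\infty))$ has mean $v$. Its density with respect to $\mu$ has second moment
\[
1+t^2\left(\p{X_1>r}^{-1}-1\right)\leq\exp(C\min\{v^2,v^\alpha\}).
\]
Reflecting and taking products, for each $v\in\R^n$ with $N(v)\lesssim p$ we get a product law with mean $v$ whose density $f$ satisfies $\|f\|_{p/(p-1)}\leq\|f\|_2^{2/p}\lesssim1$. By multilinearity and H\"older's inequality, $|R(y+v)|\lesssim\|R(y+X)\|_p$ for every $y\in\R^n$. Hence $\|R^*(m+Y)\|_p\lesssim\|R(Y+X)\|_p$, with $X$ independent of $Y$.

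By \eqref{eq:T}, for a large constant $C_0$ we have $\E(|Y_i+X_i|-u)_+\leq\E(C_0|X_i|-u)_+$ for all $u\geq0$. For symmetric variables this means domination in the convex order. Since $|R|^p$ is convex in each variable, $\|R(Y+X)\|_p\leq\|R(C_0X)\|_p$. For the same reason, $\|R(tX)\|_p\leq\|R(X)\|_p$ for $t\in[0,1]$. Lagrange interpolation in $t$ now gives $\|R(C_0X)\|_p\lesssim\|R(X)\|_p$.
\end{proof}

Let $w\in\R^n$ and $\rho=\min\{|w|_2/p^{1/2},|w|_\alpha/p^{1/\alpha}\}$. The polynomial $t\mapsto R(x+tw/\rho)$ is bounded by $R^*(x)$ on $[-1,1]$, so its coefficients are $O(R^*(x))$ and
\begin{equation}\label{eq:lip}
|R(x+w)-R(x)|\lesssim R^*(x)(\rho+\rho^d).
\end{equation}
In particular $|\nabla R|_2\lesssim R^*/p^{1/2}$ and $|\nabla R|_\infty\lesssim R^*/p^{1/\alpha}$. Thus for admissible $x$,
\begin{equation}\label{eq:grad}
\|Q^*(x)\|_p\lesssim p,\qquad \big\||\nabla Q(x)|_2\big\|_p\lesssim p^{1/2},\qquad \big\||\nabla Q(x)|_\infty\big\|_p\lesssim p^{1-1/\alpha}.
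\end{equation}
Let $\sigma_R(y)^2=\Var R(y+G)$. By the Poincar\'e inequality, $\sigma_R(y)^2\leq\E|\nabla R(y+G)|_2^2$, so for admissible $x$,
\begin{equation}\label{eq:var}
\|\sigma_R(x)\|_p\lesssim p^{-1/2}\|R(X)\|_p.
\end{equation}
\emph{These $L_p$ bounds remain valid under any probability measure with density at most $e^{3p}$}, since such a change increases $L_p$ norms by a factor of at most $e^3$.

The properties of $J$ that we need are as follows.

\begin{lemma}\label{lm:J}
(a) We have $J(x)\gtrsim\min\{x^2,|x|^\alpha\}$ and $J(\rho x)\leq\rho^{\min\{\alpha,1\}}J(x)$ for $\rho\in[0,1]$. For $|x|\geq1$, we have $J(x)=a|x|^\alpha(1+O(|x|^{-c}))$.

(b) For real $m,\theta$ with $|m|\leq K$ and $|\theta|\leq L^2p^{1-1/\alpha}$, there is a law $\nu$ on $\R$ such that $\int(x-m)^2\dd\nu\leq K^C(1+\theta^2)$ and
\[
\theta\int(x-m)\,\dd\nu-D(\nu\|\mu)\geq\frac{\theta^2}{2}-J(m)-\frac CK\big(\theta^2+J(m)\big).
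\]
\end{lemma}
\begin{proof}
(a) This is clear for $\alpha<1$. For $\alpha\geq1$, the function $\psi(\theta)=\Lambda(\theta)-\theta^2/2$ is nonnegative and convex by \eqref{eq:V}. So $J$ is convex, $J(0)=0$ and $J\geq\Lambda^*$, the Legendre transform of $\Lambda$. It remains to check the asymptotics. If $\alpha=1$, then \eqref{eq:T} gives $\psi(\theta)\lesssim1+\log\frac{a}{a-|\theta|}$, whence $J(x)=a|x|+O(\log(2+|x|))$. If $\alpha>1$, then \eqref{eq:T} gives $\psi(\theta)=\sup_x\{\theta x-a|x|^\alpha\}+O(1+\theta^2)$, whence $J(x)=a|x|^\alpha+O(1+|x|^{2\alpha-2})$.

(b) If $\alpha<1$, then $|\theta|\leq K^{-2}$ and we take $\dd\nu=(1+\theta x\1_{|x|\leq K})\dd\mu$. This law has mean $\theta(1-O(1/K))$ and entropy at most $\theta^2/2+K^2\theta^4$. Also $|\theta m|\lesssim J(m)/K$, and the claim follows.

Let $\alpha\geq1$ and $z=m+\theta$; by symmetry we may assume $z\geq0$. Since $\Lambda^*(z)\leq J(m)+\theta^2/2$, it suffices to find a law with mean $z$, entropy at most $(1+C/K)\Lambda^*(z)$ and second moment at most $K^C(1+z^2)$. Let $\mu_t$ be the tilt of $\mu$ by $e^{tx}$. It has mean $\Lambda'(t)$, entropy $\Lambda^*(\Lambda'(t))$ and density at most $e^{tx}$.

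If $\alpha>1$, take $\mu_t$ with $\Lambda'(t)=z$. From $z\geq\Lambda(t)/t$ we get $t\lesssim1+z^{\alpha-1}$, so the second moment is $O(1+z^2)$ by \eqref{eq:T}.

If $\alpha=1$, then $z\leq2K$. Put $t_0=a(1-1/K)$ and $z_0=\Lambda'(t_0)$. The laws $\mu_t$, $0\leq t\leq t_0$, have second moments at most $K^C$, which settles the case $z\leq z_0$. If $z>z_0$, mix $\mu_{t_0}$ with $\mu(\cdot\,|\,(K^3,\infty))$ so that the mean is $z$. The second law gets weight at most $(z-z_0)/(K^3-2K)$. By convexity, the entropy of the mixture is at most $\Lambda^*(z_0)+(1+C/K)a(z-z_0)$. It remains to note that $\Lambda^*(z)\geq\Lambda^*(z_0)+t_0(z-z_0)$.
\end{proof}

\subsection{Reduction to exponential integrals}

The following statement is the core of the argument.

\begin{proposition}\label{prop:free}
Let $\varphi\colon\R\to[-3p,0]$ be smooth with $|\varphi^{(j)}|\leq L^jp^{1-j}$ for $j=1,2,3$, and let $H=\varphi\circ Q$. Then
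\[
F=\log\E e^{H(X)}\qquad\text{and}\qquad F_G=\sup_m\big\{\log\E e^{H(m+G)}-J(m)\big\}
\]
satisfy $|F-F_G|\lesssim p/L$.
\end{proposition}

To pass to quantiles, we need continuity of $M$.

\begin{lemma}\label{lm:cont}
If $p^{-1/4}\leq\varepsilon\leq c$, then $M((1+\varepsilon)p)\leq M((1-\varepsilon)p)+C\varepsilon p$.
\end{lemma}
\begin{proof}
Take $m$ with $r=(1+\varepsilon)p-J(m)>0$ and let $t=q_r(Q(m+G))$. Let $x$ be $m+G$ conditioned on $Q(m+G)\geq t$. Choose $\rho=1-C\varepsilon$ so that $\rho^{\min\{\alpha,1\}}(1+\varepsilon)\leq1-2\varepsilon$, and put $x'=\rho x+\sqrt{1-\rho^2}\,G'$ with an independent standard Gaussian vector $G'$. The law of $x'-\rho m$ has entropy at most $\rho^2r$ relative to that of $G$.

Interpolating $u\mapsto Q(ux)$ at the points $j/d$ and using \eqref{eq:grad}, we get $\|Q(\rho x)-Q(x)\|_p\lesssim\varepsilon p$. Given $x$, the variable $Q(x')$ has mean $Q(\rho x)$ and variance at most $\sigma_Q(\rho x)^2$, whose mean is $O(p)$ by \eqref{eq:var}. Therefore $Q(x')\geq t-C\varepsilon p$ with probability $1-O(p^{-1/2})$. By \eqref{eq:event} and Lemma \ref{lm:J}(a),
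\[
J(\rho m)-\log\p{Q(\rho m+G)\geq t-C\varepsilon p}\leq(1-2\varepsilon)p+C\sqrt p<(1-\varepsilon)p.\qedhere
\]
\end{proof}

Given $t$, choose $\varphi$ as in Proposition \ref{prop:free}, equal to $0$ on $[t,\infty)$ and to $-3p$ on $(-\infty,t-Cp/L]$. For every random variable $\xi$,
\[
\p{\xi\geq t}\leq\E e^{\varphi(\xi)}\leq\p{\xi\geq t-Cp/L}+e^{-3p}.
\]
If $t=q_p(Q(X))$, then $F\geq-p$, so $F_G\geq-p-Cp/L$. For a large constant $C'$, this gives $M(p+C'p/L)\geq t-Cp/L$. If instead $t<M(p-C'p/L)$, then $F_G\geq-p+C'p/L$, so $F\geq-p+1$ and $q_p(Q(X))\geq t-Cp/L$. Lemma \ref{lm:cont} now yields $|q_p(Q(X))-M(p)|\lesssim p/L$, which is \eqref{eq:main}. It remains to prove Proposition \ref{prop:free}.

For an admissible vector $x$, we write $\gb{\cdot}$ for expectation under its \emph{Gibbs measure}, which has density $e^{H(x)}/\E e^{H(x)}\leq e^{3p}$. We abbreviate $b_i=\partial_iQ(x)$ and $\theta_i=\partial_iH(x)=\varphi'(Q(x))b_i$. Note that $Q(x)=z+b_ix_i$, where $z$ and $b_i$ do not depend on $x_i$. Let $x'$ be obtained from $x$ by replacing $x_i$ with an independent variable $x_i'$. By Jensen's inequality,
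\begin{equation}\label{eq:swap}
\log\E e^{H(x')}-\log\E e^{H(x)}\geq\gb{\log\E_{x_i'}e^{\varphi(z+b_ix_i')}-\log\E_{x_i}e^{\varphi(z+b_ix_i)}}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:free}: the upper bound}

We show that $F\leq F_G+Cp/L$. Call an event \emph{negligible} if its probability is $O_k(p^{-k})$ for every $k$. The variables that we integrate over such events have second moments polynomial in $p$, so these events contribute $O_k(p^{-k})$ to our estimates.

\medskip
\emph{Step 1: coordinates of very small influence.} For all real $z,b$,
\[
\big|\log\E e^{\varphi(z+bX_1)}-\log\E e^{\varphi(z+bG_1)}\big|\leq p^C|b|^3.
\]
Indeed, the left side is at most $3p$, so we may assume $|b|\leq p^{-C_1}$ with $C_1$ large. The third derivative of $u\mapsto e^{\varphi(z+u)-\varphi(z)}$ is $O(L^3e^{\min\{L|u|,3p\}})$. By Taylor's formula and \eqref{eq:T}, the left side is then $O(L^3|b|^3)$.

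Let $w_i=\|\partial_iQ(X)\|_2$, so that $\sum w_i^2\leq dp^2$. By \eqref{eq:swap}, Lemma \ref{lm:max} and \eqref{eq:hyp}, replacing $X_i$ with $G_i$ lowers $\log\E e^H$ by at most $p^Cw_i^3$, whichever coordinates were replaced earlier. Put $I=\{i:w_i>p^{-C_2}\}$ with $C_2$ large. Then $|I|\leq p^C$, and we can replace all coordinates outside $I$ with Gaussians at a total loss of at most $1$.

\medskip
\emph{Step 2: large values.} Let $V_i=X_i\1_{|X_i|>K}$ for $i\in I$ and $V_i=0$ otherwise, and let $a'=a(1-K^{-\alpha/2})$. By \eqref{eq:T},
\[
\E\exp(a'|V|_\alpha^\alpha)\leq\big(1+e^{-cK^{\alpha/2}}\big)^{|I|}\leq2.
\]
Hence there is a value $m^0$ of $V$ with
\[
\log\E[e^H\,|\,V=m^0]-a'|m^0|_\alpha^\alpha\geq F-2.
\]
It follows that $|m^0|_\alpha^\alpha\lesssim p$. The support $B$ of $m^0$ therefore has $O(pK^{-\alpha})$ elements, and $J(m^0)\leq a'|m^0|^\alpha_\alpha+CpK^{-c}$. Given $V=m^0$, the coordinates in $I'=I\setminus B$ are i.i.d.\ variables $Z_i$ with law $\mu(\cdot\,|\,[-K,K])$.

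For $s\in[0,1]$ define
\[
Y_i^s=\begin{cases}\sqrt s\,Z_i+\sqrt{1-s}\,G_i,& i\in I',\\ G_i,& i\notin I',\end{cases}\qquad U(s,m)=\log\E e^{H(m+Y^s)}.
\]
By Jensen's inequality and \eqref{eq:lip}, adding the Gaussian variables indexed by $B$ loses at most $CLp\sqrt{|B|/p}$. Thus
\begin{equation}\label{eq:start}
U(1,m^0)-J(m^0)\geq F-Cp/L.
\end{equation}
We shall now decrease $s$ in steps of length $\Delta$, compensating by a change of $m$. In Steps 3--5 we fix $s\in[1/K+\Delta,1-1/K]$ and $m$ with $J(m)\leq4p$, and we work with $x=m+Y^s$.

\medskip
\emph{Step 3: the derivative in $s$.} Let $\Lambda_K(\theta)=\log\E e^{\theta Z_i}$ and
\[
g_s(\theta)=\frac{\theta\Lambda_K'(\sqrt s\theta)}{2\sqrt s}-\frac{\theta^2}{2}.
\]
We claim that
\begin{equation}\label{eq:der}
\gb{\partial_sH(m+Y^s)}=\Big\langle\sum_{i\in I'}g_s(\theta_i)\Big\rangle+O(K^C\sqrt p).
\end{equation}
The left side is $\frac12\sum_{i\in I'}\gb{\theta_iZ_i/\sqrt s-\theta_iG_i/\sqrt{1-s}}$. Gaussian integration by parts gives $\gb{\theta_iG_i}=\sqrt{1-s}\gb{\theta_i^2+\varphi''(Q)b_i^2}$.

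Next, condition on all variables except $Z_i$ and put $\beta=L^2b_i^2/p$. As $Z_i$ ranges over $[-K,K]$, the function $\theta_i$ oscillates by at most $2K\beta$. If $\theta$ is any of its values, the conditional law of $Z_i$ has density $e^{O(K^2\beta)}$ with respect to the tilt of its original law by $e^{\sqrt s\theta z}$. So these two laws are at total variation distance $O(K^2\beta)$, and
\[
\gb{\theta_iZ_i}=\gb{\theta_i\Lambda_K'(\sqrt s\theta_i)}+O\big(K^Cp^{-1}\gb{b_i^2+|b_i|^3}\big).
\]
Summing and using \eqref{eq:grad} proves \eqref{eq:der}.

The function $g_s$ is even. Since $|\Lambda_K'|\leq K$, $\Lambda_K''(0)\leq1$ and $|\Lambda_K'''|\lesssim K^3$, we have
\begin{equation}\label{eq:g}
g_s'(\theta)\leq CK^3\theta^2,\quad g_s(\theta)\leq CK^3\theta^3\quad(\theta\geq0),\qquad g_s(\theta)\leq0\quad(\theta\geq K^{3/2}).
\end{equation}

Suppose now that $\alpha\geq1$, and recall that $\psi=\Lambda-\theta^2/2$. Define
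\[
\gamma_s(\theta)=\frac{\theta\psi'(\sqrt s\theta)}{2\sqrt s}\quad(|\theta|<\theta_*),\qquad \gamma_s^*(v)=\sup_{|\theta|<\theta_*}\{\theta v-\gamma_s(\theta)\}.
\]
By \eqref{eq:V}, $\psi'$ is nonnegative and convex on $[0,\theta_*)$, and $\psi'(0)=0$. So $\gamma_s$ is nonnegative, even and convex in $\theta$, and nondecreasing in $s$. Moreover $\int_0^1\gamma_s\,\dd s=\psi$. Consequently, if the intervals $(s_k,s_k+\Delta)\subset(0,1)$ are disjoint, then $\sum_k\Delta\gamma_{s_k}\leq\psi$, and for all real $v_k$,
\begin{equation}\label{eq:sum}
J\Big(\sum_k\Delta v_k\Big)\leq\sum_k\Delta\gamma^*_{s_k}(v_k).
\end{equation}
For $u\geq0$, $\Lambda'(u)$ is the mean of $|X_1|\tanh(u|X_1|)$ under the weight $\cosh(uX_1)$. Conditioning on $|X_1|\leq K$ can only lower this mean, so $g_s\leq\gamma_s$.

Let $K'=CK^7$ be an upper bound for $g_s'$ on $[0,K^2]$. For $w\in[0,K^2]$, put $v_s(w)=\min\{K',\gamma_s'(w)\}$, where $\gamma_s'(w)=\infty$ if $w\geq\theta_*$, and extend $v_s$ to an odd function. Then
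\begin{equation}\label{eq:v}
wv_s(w)-\gamma_s^*(v_s(w))\geq g_s(w),\qquad|w|\leq K^2.
\end{equation}
To see this, let $w\geq0$. If $v_s(w)=\gamma_s'(w)$, the left side equals $\gamma_s(w)$. Otherwise it is the infimum of $K'(w-\theta)+\gamma_s(\theta)$ over $\theta\in[0,w]$ with $\theta<\theta_*$. Each of these numbers is at least $K'(w-\theta)+g_s(\theta)\geq g_s(w)$.

\medskip
\emph{Step 4: the large entries of the gradient carry little information.} Let $\omega=(Z,G)$, let $\pi$ be its product law, and let $\nu$ be the Gibbs measure. Thus $D(\nu\|\pi)\leq3p$. From here to the end of Step 5, $\omega$ has law $\nu$. Put
\[
\chi(\theta)=\sgn(\theta)\min\{(|\theta|-\tau)_+,K^2\},\qquad\zeta=(\chi(\theta_i))_{i\in I'},\qquad W=\zeta+\tau^2G'',
\]
where $G''$ is an independent standard Gaussian vector. Write $\mathcal I$ for mutual information.

\begin{lemma}\label{lm:info}
We have $\mathcal I(\omega;W)\lesssim\delta p$.
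\end{lemma}
\begin{proof}
We show that $\zeta$ can be estimated from a very noisy copy $\hat\omega$ of $\omega$. This copy reveals each $Z_i$ independently with probability $\delta$, and it reveals $\hat G=G+\delta^{-1/2}G'$, where $G'$ is another independent standard Gaussian vector.

On each coordinate, the channel $\omega\mapsto\hat\omega$ contracts entropy relative to the marginal $\pi_j$ by the factor $\delta$. This property tensorises. Indeed, denote output laws by hats. For any input law $\nu'$, the chain rule and convexity give
\[
D(\hat\nu'\|\hat\pi)\leq\delta\sum_j\E D\big(\mathcal L(\omega_j|\hat\omega_{<j})\,\|\,\pi_j\big)\leq\delta\sum_j\E D\big(\mathcal L(\omega_j|\omega_{<j})\,\|\,\pi_j\big)=\delta D(\nu'\|\pi).
\]
Let $\nu_W$ be the conditional law of $\omega$ given $W$. Then
\begin{equation}\label{eq:chain}
\E D(\nu_W\|\pi)=D(\nu\|\pi)+\mathcal I(\omega;W),
\end{equation}
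which is finite because $\zeta$ is bounded. Hence
\[
\mathcal I(\hat\omega;W)\leq\E D(\hat\nu_W\|\hat\pi)\leq\delta\big(3p+\mathcal I(\omega;W)\big).
\]
Let $\hat\zeta$ be any function of $\hat\omega$. Comparing the conditional law of $W$ with that of $\hat\zeta+\tau^2G''$ gives $\mathcal I(\omega;W|\hat\omega)\leq\E|\zeta-\hat\zeta|_2^2/(2\tau^4)$. Since $\mathcal I(\omega;W)=\mathcal I(\hat\omega;W)+\mathcal I(\omega;W|\hat\omega)$, we obtain
\begin{equation}\label{eq:boot}
(1-\delta)\,\mathcal I(\omega;W)\leq3\delta p+\frac{\E|\zeta-\hat\zeta|_2^2}{2\tau^4}.
\end{equation}

Let $\hat Z_i=Z_i/\delta$ if $Z_i$ is revealed and $\hat Z_i=0$ otherwise. Define $\hat x,\hat\theta,\hat\zeta$ from $(\hat Z,\hat G)$ in the same way as $x,\theta,\zeta$ were defined from $(Z,G)$. Given $\omega$, the coordinates of $\hat x-x$ are independent and centred, with $L_k$ norms $O_k(K/\delta)$. By \eqref{eq:hyp} and \eqref{eq:var}, for every fixed $k$,
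\[
\|R(\hat x)-R(x)\|_k\lesssim_k(K/\delta)^dp^{-1/2}\|R(X)\|_p.
\]
We apply this to $R=Q$ and to $R=\partial_iQ$, for which $\|R(X)\|_p\lesssim p^{1-1/\alpha}$. Since
\[
|\hat\theta_i-\theta_i|\leq L|\partial_iQ(\hat x)-\partial_iQ(x)|+L^2p^{-1}|b_i|\,|Q(\hat x)-Q(x)|,
\]
we get
\[
\|\hat\theta_i-\theta_i\|_k\lesssim_kL^2(K/\delta)^d\eta\leq\eta^{3/4},\qquad\text{where }\ \eta=p^{1/2-1/\alpha}.
\]
Because $\alpha<2$, the number $\eta$ is a negative power of $p$. As $|I'|\leq p^C$, outside a negligible event we have $|\hat\theta_i-\theta_i|\leq\eta^{1/2}\leq\tau/2$ for all $i\in I'$. In that case $\hat\zeta_i=\zeta_i=0$ unless $|\theta_i|>\tau/2$, so $|\zeta-\hat\zeta|_2^2\leq4\eta|\theta|_2^2/\tau^2$. Therefore $\E|\zeta-\hat\zeta|_2^2\lesssim\eta L^2p/\tau^2+1$. For small $\kappa$, the lemma follows from \eqref{eq:boot}.
\end{proof}

\emph{Step 5: trading $s$ for a shift.} We define a random vector $v=v(W)$ supported on $I'$. If $\alpha\geq1$, let $v_i=v_s(W_i)$ when $\tau<|W_i|\leq K^2/2$ and $v_i=0$ otherwise, and write $\gamma_s^*(v)=\sum\gamma_s^*(v_i)$. If $\alpha<1$, let $v=0$ and $\gamma_s^*(v)=0$. We claim that
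\begin{equation}\label{eq:gain}
\E\Big[\theta\cdot v-\gamma_s^*(v)-\sum_{i\in I'}g_s(\theta_i)\Big]\geq-\frac pL.
\end{equation}
For $\alpha<1$ this follows from \eqref{eq:g} and \eqref{eq:grad}, which bound the expected sum by $K^Cp^{2-1/\alpha}$.

Let $\alpha\geq1$. Outside a negligible event, $|W-\zeta|_\infty\leq\tau$, and there are three possibilities for $i\in I'$.
\begin{itemize}
\item If $|W_i|\leq\tau$, then $|\theta_i|\leq3\tau$, so $g_s(\theta_i)\leq CK^3\tau\theta_i^2$.
\item If $|W_i|>K^2/2$, then $|\theta_i|\geq K^{3/2}$, so $g_s(\theta_i)\leq0$.
\item Otherwise $W_i$ has the sign of $\theta_i$ and $|\theta_i|-2\tau\leq|W_i|\leq|\theta_i|$. By \eqref{eq:v} and \eqref{eq:g},
\[
\theta_iv_i-\gamma_s^*(v_i)\geq g_s(W_i)\geq g_s(\theta_i)-CK^3\tau\theta_i^2.
\]
\end{itemize}
Since $\E|\theta|_2^2\lesssim L^2p$, a suitable choice of $\tau$ gives \eqref{eq:gain}. Outside the same negligible event, $v_i\neq0$ implies $|\theta_i|>\tau$, so $|v|_2\leq K'|\theta|_2/\tau$.

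Consider $f(u)=H(m+uv+Y^{s-u})$ for $0\leq u\leq\Delta$. We can write
\[
Q(m+uv+Y^{t})=P(\sqrt t,\sqrt{1-t},u),
\]
where the random polynomial $P$ of degree at most $d$ is obtained by treating the coefficients of $Z_i$ and $G_i$, $i\in I'$, as free variables. Interpolate $P$ on the grid $\{0,\frac1d,\dots,1\}^3$ and use \eqref{eq:lip} and \eqref{eq:grad}. This shows that the coefficients of $P$ are bounded by $S(1+|v|_2/\sqrt p)^d$ for some random variable $S$ with $\|S\|_p\lesssim p$. As $s-u\in[1/K,1-1/K]$, it follows that $\E|f''(u)|\leq(K/\tau)^Cp$.

By \eqref{eq:Gibbs}, we have $U(s,m)=\E f(0)-D(\nu\|\pi)$ and
\[
U(s-\Delta,m+\Delta v)\geq\E[f(\Delta)\,|\,W]-D(\nu_W\|\pi).
\]
Also $f'(0)=\theta\cdot v-\partial_sH(m+Y^s)$. Take expectations and combine Taylor's formula with \eqref{eq:der}, \eqref{eq:chain}, \eqref{eq:gain} and Lemma \ref{lm:info}. We get
\[
\E\big[U(s-\Delta,m+\Delta v)-\Delta\gamma_s^*(v)\big]\geq U(s,m)-2\Delta p/L-\Delta^2(K/\tau)^Cp-C\delta p.
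\]
Choose $\Delta\leq1/K$ and then $\delta$ so that each of the last two error terms is at most $\Delta p/L$. Then there is a \emph{deterministic} vector $v$, supported on $I'$, with
\begin{equation}\label{eq:step}
U(s-\Delta,m+\Delta v)-\Delta\gamma_s^*(v)\geq U(s,m)-4\Delta p/L.
\end{equation}

\medskip
\emph{Step 6: iteration.} Suppose that $J(m)\leq4p$. The bound on the coefficients of $P$ with $v=0$, together with Jensen's inequality, shows that $|U(s,m)-U(s',m)|\lesssim Lp\sqrt{|s-s'|}$ for all $s,s'\in[0,1]$. So changing $s$ by at most $2/K$ costs $O(p/L)$.

Start from $s_0=1-1/K$ and $m^0$. Apply \eqref{eq:step} repeatedly, with $s_{k+1}=s_k-\Delta$ and $m^{k+1}=m^k+\Delta v^k$, until $s_k<1/K+\Delta$. The supports of $m^0$ and of the $v^j$ are disjoint, so \eqref{eq:sum}, \eqref{eq:start} and \eqref{eq:step} give, at every stage,
\[
U(s_k,m^k)-J(m^k)\geq U(s_k,m^k)-J(m^0)-\sum_{j<k}\Delta\gamma_{s_j}^*(v^j)\geq F-Cp/L.
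\]
Since $U\leq0$ and $F\geq-3p$, this also shows that $J(m^k)\leq4p$, which justifies the next step. At the end we replace $s_k$ with $0$ and obtain $F_G\geq F-Cp/L$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:free}: the lower bound}

Fix $m$. We show that $F\geq\log\E e^{H(m+G)}-J(m)-Cp/L$. As $F\geq-3p$, we may assume that $J(m)\leq3p$. The set $B=\{i:|m_i|>K\}$ then has $O(pK^{-\alpha})$ elements.

\medskip
\emph{Step 1: coordinates outside $B$.} Put $b_0=Lp^{1-1/\alpha}$ and $e(b)=Cb^2(L^{-2}+p^C\1_{|b|>b_0})$. We claim that for $i\notin B$ and all real $z,b$,
\begin{equation}\label{eq:one}
\log\E e^{\varphi(z+bX_i)}\geq\log\E e^{\varphi(z+b(m_i+G_i))}-(1+C/K)J(m_i)-e(b).
\end{equation}
For $|b|>b_0$ this holds because $e(b)\geq3p$. Let $|b|\leq b_0$, and put $\varphi_0=\varphi(z+bm_i)$, $\theta=b\varphi'(z+bm_i)$ and $\beta=L^2b^2/p$. Then $\beta\leq L^4p^{1-2/\alpha}\leq1/2$ and
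\[
|\varphi(z+b(m_i+u))-\varphi_0-\theta u|\leq\beta u^2/2,\qquad u\in\R.
\]
A Gaussian integration shows that the logarithm on the right of \eqref{eq:one} is at most $\varphi_0+\theta^2/2+C\beta(1+\theta^2)$. By \eqref{eq:Gibbs} and Lemma \ref{lm:J}(b), the left side is at least
\[
\varphi_0+\theta^2/2-(1+C/K)J(m_i)-C\theta^2/K-\beta K^C(1+\theta^2).
\]
Since $|\theta|\leq L|b|$ and $K\geq L^4$, this proves \eqref{eq:one}.

We now replace $m_i+G_i$ with $X_i$ for $i\notin B$, one coordinate at a time, in a uniformly random order. All intermediate vectors are admissible. For each of their Gibbs measures,
\[
\sum_i\gb{e(b_i)}\lesssim p/L^2\qquad\text{and}\qquad\gb{e(b_i)}\leq p^C\|\partial_iQ(X)\|_2^2.
\]
The first bound follows from \eqref{eq:grad}, which also shows that $|\nabla Q|_\infty>b_0$ has probability at most $(C/L)^p$. The second follows from Lemma \ref{lm:max} and \eqref{eq:hyp}.

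Let $n'=n-|B|$. When $r$ coordinates remain, the next one is uniform among them. It is also, unconditionally, uniform among all $n'$ coordinates. So the expected sum of the error terms $\gb{e(b_i)}$ along the way is at most
\[
\sum_{r=1}^{n'}\min\Big\{\frac{Cp}{L^2r},\frac{p^C}{n'}\Big\}\lesssim\frac{p\log p}{L^2}\lesssim\frac pL.
\]
By \eqref{eq:swap} and \eqref{eq:one}, the final vector $x=(X_{B^c},m_B+G_B)$ satisfies
\begin{equation}\label{eq:half}
\log\E e^{H(x)}\geq\log\E e^{H(m+G)}-J(m_{B^c})-Cp/L.
\end{equation}

\medskip
\emph{Step 2: coordinates in $B$.} Sample $x$ from its Gibbs measure. For $i\in B$, replace $x_i$ with an independent variable $x_i'$, distributed as $X_i$ conditioned on $X_i\sgn(m_i)>|m_i|$. Call the resulting vector $x'$. By \eqref{eq:T} and Lemma \ref{lm:J}(a), its entropy relative to $\mu^{\otimes n}$ exceeds the relative entropy of the Gibbs measure by at most $J(m_B)+CpK^{-c}$.

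By \eqref{eq:T}, $\|x_i'-m_i\|_k\lesssim_k|m_i|^{1-\alpha/2}$ for $i\in B$ and every fixed $k$. Under the Gibbs measure, $\||G_B|_2\|_p\lesssim\sqrt p$. Since
\[
|x'-x|_\alpha^\alpha\lesssim\sum_{i\in B}|x_i'-m_i|^\alpha+|B|^{1-\alpha/2}|G_B|_2^\alpha,
\]
the left side has $L_k$ norm $O_k(pK^{-c})$. Hence $\E|H(x')-H(x)|\lesssim LpK^{-c}$ by \eqref{eq:lip} and \eqref{eq:grad}. Testing \eqref{eq:Gibbs} on the law of $x'$ gives
\[
F\geq\log\E e^{H(X_{B^c},\,m_B+G_B)}-J(m_B)-Cp/L.
\]
Together with \eqref{eq:half}, this completes the proofs of Proposition \ref{prop:free} and Theorem \ref{thm:main}.\hfill$\square$

\section{Quadratic forms}\label{sec:quad}

In degree two, the Gaussian quantiles in Theorem \ref{thm:main} can be evaluated. Let
\[
\bar J(z)=\min_{m\in\R}\big\{J(m)+(z-m)^2/2\big\},\qquad z\in\R.
\]
For $\alpha\geq1$ this is the Cram\'er transform $\Lambda^*$, because $\Lambda$ is the sum of the convex functions $\psi$ and $\theta^2/2$.

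\begin{theorem}\label{thm:quad}
Let $X$ be as in Theorem \ref{thm:main}. Let $Q(x)=\ell\cdot x+x\cdot Ax$, where $\ell\in\R^n$ and $A$ is a symmetric matrix with zero diagonal and eigenvalues $\lambda_1,\dots,\lambda_n$. Set
\[
M_2(p)=\max\Big\{Q(z)+\sum_j\lambda_ju_j:\ \sum_i\bar J(z_i)+\frac12\sum_j\big(u_j-\log(1+u_j)\big)\leq p\Big\},
\]
where $z\in\R^n$ and $u\in(-1,\infty)^n$. There are $c,C>0$, depending only on $\mu$, such that for every $p\geq C$,
\[
\big|q_p\big(Q(X)\big)-M_2(p)\big|\leq Cp^{-c}\|Q(X)\|_p.
\]
\end{theorem}

\subsection{Examples}

For two-sided exponentials of variance $1$, we have $\Lambda(\theta)=-\log(1-\theta^2/2)$ and $\bar J(z)=h(\sqrt2|z|)$, with $h$ from \eqref{eq:LT}. If $A=0$, then $M_2$ is the inverse of the Chernoff exponent of $\ell\cdot X$. For equal weights, this is the exponent on the right of \eqref{eq:LT}.

Setting $u=0$ gives the mean-field prediction, which can be wrong by a constant factor. Let $p$ be an integer and $Q=2\sum_{k\leq p}S_kS_k'$, where $S_k,S_k'$ are normalised sums over $2p$ disjoint blocks of equal length. The matrix has eigenvalues $1$ and $-1$, each of multiplicity $p$. As the length of the blocks grows, the maximum with $u=0$ tends to $2p$, and $\|Q(X)\|_p$ becomes $O(p)$. However, taking $z=0$ and $u_j=7/2$ for the positive eigenvalues shows that $M_2(p)\geq7p/2$.

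\subsection{Proof of Theorem \ref{thm:quad}: the upper bound}

We normalise $\|Q(X)\|_p=p$. By Theorem \ref{thm:main}, it suffices to compare $M_2(p)$ with $M(p)$. Write
\[
E(y,u)=\frac12|y|_2^2+\frac12\sum_j\big(u_j-\log(1+u_j)\big).
\]
Then $M_2(p)$ is the maximum of $Q(m+y)+\sum\lambda_ju_j$ subject to $J(m)+E(y,u)\leq p$. We express $y$ and $G$ in an orthonormal eigenbasis of $A$.

Fix $m$ with $r=p-J(m)>0$, let $t=q_r(Q(m+G))$, and condition $G$ on $Q(m+G)\geq t$. The resulting law has relative entropy at most $r$. Let its coordinates have means $y_j$ and variances $1+u_j$. Among laws with these means and variances, the product Gaussian has the smallest relative entropy, namely $E(y,u)$. Thus $E(y,u)\leq r$. Since $A$ has trace zero, the conditional mean of $Q(m+G)$ is $Q(m+y)+\sum\lambda_ju_j$, and this mean is at least $t$. Hence $M(p)\leq M_2(p)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:quad}: the lower bound}

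Take a maximiser $(m,y,u)$. For some numbers $l_j$, the objective equals
\[
Q(m)+\sum_j\big(l_jy_j+\lambda_j(y_j^2+u_j)\big).
\]
Whenever $u_j>\sqrt p$, replace $(y_j,u_j)$ with $(\pm(y_j^2+u_j)^{1/2},0)$, using the sign of $l_j$. This does not decrease the objective, and it increases $E$ by $\frac12\log(1+u_j)$. There are $O(\sqrt p)$ such indices, so $E$ grows by $O(\sqrt p\log p)$ in total.

Let $G'$ have independent Gaussian coordinates with the new means $y_j$ and variances $1+u_j$. Then $\E Q(m+G')\geq M_2(p)$. Lemma \ref{lm:max}, applied to deterministic vectors, gives $\max|\lambda_j|\lesssim1$ and $|\nabla Q(m+y)|_2\lesssim\sqrt p$. From \eqref{eq:var} we get $\sum\lambda_j^2\lesssim p$. Finally, $u^2\lesssim\sqrt p\,(u-\log(1+u))$ for $-1<u\leq\sqrt p$, so $\sum u_j^2\lesssim p^{3/2}$. Therefore
\[
\Var Q(m+G')\leq(1+\sqrt p)|\nabla Q(m+y)|_2^2+2\sum_j\lambda_j^2(1+u_j)^2\lesssim p^{3/2}.
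\]
By Chebyshev's inequality, $Q(m+G')\geq M_2(p)-p^{7/8}$ with probability $1-O(p^{-1/4})$. Now \eqref{eq:event} gives $M(p+Cp^{3/4})\geq M_2(p)-p^{7/8}$, and Lemma \ref{lm:cont} finishes the proof.\hfill$\square$

\section{Further remarks}\label{sec:rem}

\subsection{Relative error}\label{sec:rel}

By \eqref{eq:T}, $\|X_1\|_k$ is comparable to $k^{1/\alpha}$. Comparing coefficients in the binomial expansions, we get $\|1+ctX_1\|_{2k}\leq\|1+tX_1\|_k$ for all real $t$ and even $k$. The usual tensorisation of hypercontractivity, followed by Lagrange interpolation as in Lemma \ref{lm:max}, gives the familiar bound $\|Q(X)\|_{2k}\lesssim\|Q(X)\|_k$. By the Markov and Paley--Zygmund inequalities, $q_p(|Q(X)|)$ is then comparable to $\|Q(X)\|_p$ for large $p$. Thus, for $\E Q(X)=0$, Theorem \ref{thm:main} and Lemma \ref{lm:cont} yield
\[
q_p(|Q(X)|)=\big(1+O(p^{-c})\big)\max\{M_Q(p),M_{-Q}(p)\},
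\]
where the subscript indicates the polynomial used in the definition of $M$.

\subsection{Laws satisfying \eqref{eq:V}}\label{sec:laws}

For a symmetric infinitely divisible law with L\'evy measure $\Pi$, the function $\Lambda''(\theta)$ is a constant plus $\int x^2\cosh(\theta x)\,\dd\Pi(x)$, so \eqref{eq:V} holds. This covers the two-sided exponential law and, more generally, the Gaussian mixtures with gamma-distributed variance mentioned in \cite{LT}.

Now consider a density proportional to $e^{-a|x|^\alpha}$, $1<\alpha<2$. Let $f$ be its tilt by $e^{\theta x}$, $\theta>0$, and let $z>0$ be the mean of $f$. The function $u\mapsto\log\frac{f(z+u)}{f(z-u)}$ vanishes at $0$, and it is convex on $[0,\infty)$ because $|z+u|^{\alpha-2}\leq|z-u|^{\alpha-2}$. So $f(z+u)-f(z-u)$ can only change sign from negative to positive. Its integral against $u$ over $[0,\infty)$ is zero, hence its integral against $u^3$ is nonnegative. The latter integral equals $\Lambda'''(\theta)$, which proves \eqref{eq:V}.

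\subsection{Lighter tails}

The restriction $\alpha<2$ cannot be dropped. Suppose that $X_1$ is symmetric and sub-Gaussian with $\E X_1^2=1$ and $\E X_1^4\neq3$, and define $M_2$ using $\bar J=\Lambda^*$. Take $Q=\sum_{i\leq k}x_{2i-1}x_{2i}$ and $p=\varepsilon k$, with $\varepsilon$ small and $k\to\infty$. Then $\|Q(X)\|_p=O(k)$.

Since $\Lambda^*(z)\geq cz^2$, the variables $z_i$ yield a bounded gain per unit of cost. The marginal gain from the $u_j$ tends to infinity as $\varepsilon\to0$. For small $\varepsilon$ the maximiser therefore has $z=0$, and $M_2(p)/k$ is the inverse of the Cram\'er transform of $G_1G_2$ at $\varepsilon$. By Cram\'er's theorem, $q_p(Q(X))/k$ tends to the corresponding quantity for $X_1X_2$. The two products have different fourth moments, so these quantities differ for some arbitrarily small $\varepsilon$. Thus the conclusion of Theorem \ref{thm:quad} fails for every such law.

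\begin{thebibliography}{99}

\bibitem{AL} R. Adamczak and R. Lata{\l}a, Tail and moment estimates for chaoses generated by symmetric random variables with logarithmically concave tails. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48 (2012).

\bibitem{Aug} F. Augeri, Nonlinear large deviation bounds with applications to Wigner matrices and sparse Erd\H{o}s--R\'enyi graphs. \emph{Ann. Probab.} 48 (2020).

\bibitem{CD} S. Chatterjee and A. Dembo, Nonlinear large deviations. \emph{Adv. Math.} 299 (2016).

\bibitem{EM} A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68 (2022).

\bibitem{Eld} R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28 (2018).

\bibitem{Eld2} R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176 (2020).

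\bibitem{GK} E. D. Gluskin and S. Kwapie\'n, Tail and moment estimates for sums of independent random variables with logarithmically concave tails. \emph{Studia Math.} 114 (1995).

\bibitem{Jan} S. Janson, Tail bounds for sums of geometric and exponential variables. \emph{Statist. Probab. Lett.} 135 (2018).

\bibitem{KT} J. Katz and L. Trevisan, On the efficiency of local decoding procedures for error-correcting codes. \emph{Proc. 32nd ACM Symposium on Theory of Computing} (2000).

\bibitem{KL} K. Kolesko and R. Lata{\l}a, Moment estimates for chaoses generated by symmetric random variables with logarithmically convex tails. \emph{Statist. Probab. Lett.} 107 (2015).

\bibitem{L99} R. Lata{\l}a, Tail and moment estimates for some types of chaos. \emph{Studia Math.} 135 (1999).

\bibitem{L06} R. Lata{\l}a, Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.} 34 (2006).

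\bibitem{LT} J. Li and T. Tkocz, Tail bounds for sums of independent two-sided exponential random variables. Preprint, arXiv (2021).

\bibitem{Mel} R. Meller, Moment estimates for chaoses with regular moment growth. Preprint, arXiv:2610.05829 (2026).

\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171 (2010).

\bibitem{Nag} A. V. Nagaev, Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I. \emph{Theory Probab. Appl.} 14 (1969).

\bibitem{HW} \emph{A sharp Hanson--Wright inequality by diagonal tilting.} Preprint, arXiv:2612.51047.

\end{thebibliography}

\end{document}
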